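# Neumann boundary stabilization of the wave equation without the orientation condition, for gradient and slightly rotated multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation in a smooth bounded domain of $\mathbb R^n$, $n\ge2$, with a Dirichlet condition where a multiplier $\mathbf m$ points inward and the feedback $-\mathbf m\cdot\nu\,g(u')$ where it points outward. The two parts meet along a smooth interface, on which the multiplier method requires the orientation condition $\mathbf m\cdot\tau\le0$. We remove this condition for gradients of strongly convex functions, in particular for $\mathbf x-\mathbf x_0$, and for rotated multipliers $(dI+A)(\mathbf x-\mathbf x_0)$ with $\|A\|/d$ small. For general multipliers we replace it by a weaker one. The decay is exponential or rational, according to the behaviour of $g$ at the origin.

## Introduction

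Let $\Omega\subset\mathbb R^n$ be a bounded domain with outward normal $\nu$, and let $\mathbf m$ be a vector field. We divide $\partial\Omega$ into a part $\partial\Omega_D$ where $\mathbf m\cdot\nu\le0$ and a part $\partial\Omega_N$ where $\mathbf m\cdot\nu\ge0$, and we consider

$$(S)\quad\begin{cases}u''-\Delta u=0&\text{in }\Omega\times(0,\infty),\\ u=0&\text{on }\partial\Omega_D\times(0,\infty),\\ \partial_\nu u=-\mathbf m\cdot\nu\,g(u')&\text{on }\partial\Omega_N\times(0,\infty),\\ (u,u')(0)=(u_0,u_1).\end{cases}$$

The question is whether the energy
$$E(u,t)=\frac12\int_\Omega(|u'(t)|^2+|\nabla u(t)|^2)\,d\mathbf x$$
decays uniformly.

When the two parts meet along an interface $\Gamma$, solutions are singular there. The Rellich relation then contains a term $\int_\Gamma\mathbf m\cdot\tau\,|\zeta|^2$, where $\zeta$ is the singular coefficient and $\tau$ is the unit conormal pointing from $\partial\Omega_N$ to $\partial\Omega_D$. This term can be discarded under the orientation condition
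$$\mathbf m\cdot\tau\le0\quad\text{on }\Gamma.\tag{O}$$

For $\mathbf m=\mathbf x-\mathbf x_0$ and $n\le3$, Komornik and Zuazua [KZ] derived exponential decay from an inequality of Grisvard [G2]. Their theorem is often quoted without (O), but that inequality consists in discarding the singular term. Bey, Lohéac and Moussaoui [BLM] proved decay under (O) in every dimension. Cornilleau, Lohéac and Osses [CLO] extended this to the rotated multipliers of [Os], and Cornilleau and Lohéac [CL] to a larger class, always under (O).

This condition is restrictive. Yang, Gu, Shokor and Zhou [YGSZ, Proposition 4.3] show that it fails for $\mathbf x-\mathbf x_0$ when $\mathbf x_0\in\Omega$, $\partial\Omega_N=\{\mathbf m\cdot\nu>0\}$ and $\partial\Omega_D$ has interior points. They leave exponential decay open for the degenerate equation that they study. The microlocal theory of [BLR] requires $\Gamma=\emptyset$. In the presence of an interface, Cornilleau and Robbiano obtain logarithmic decay for a boundary feedback [CR1], and exponential decay for an internal damping under a control condition which restricts glancing rays at $\Gamma$ [CR2].

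We prove the decay estimates of [CLO], in smooth geometry, under a condition weaker than (O). It holds automatically for gradient multipliers and for slightly rotated ones. The method is to show that the unfavourable part of the singular term vanishes at high frequency.

## 1. Notations and main results

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and connected. We assume that
$$\partial\Omega=\partial\Omega_D\sqcup\Gamma\sqcup\partial\Omega_N\ \text{ is of class }C^\infty,\qquad\partial\Omega_D\ne\emptyset,\tag{1}$$
where $\partial\Omega_D$ and $\partial\Omega_N$ are open in $\partial\Omega$, and their common boundary $\Gamma$ is a compact $C^\infty$ submanifold of dimension $n-2$.

A *multiplier* is a field $\mathbf m\in C^\infty(\overline\Omega;\mathbb R^n)$ such that, for some $d>0$,
$$\nabla\mathbf m(\mathbf x)\boldsymbol\xi\cdot\boldsymbol\xi\ge d|\boldsymbol\xi|^2\qquad(\mathbf x\in\overline\Omega,\ \boldsymbol\xi\in\mathbb R^n).\tag{2}$$
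The rotated multipliers $(dI+A)(\mathbf x-\mathbf x_0)$, with $A$ skew-symmetric, are examples. We assume
$$\mathbf m\cdot\nu\le0\text{ on }\partial\Omega_D,\qquad\mathbf m\cdot\nu\ge0\text{ on }\partial\Omega_N,\tag{3}$$
and we write $a=\max(\mathbf m\cdot\nu,0)$. The function $g$ is continuous and non-decreasing, and for some $p\ge1$ and $k_\pm>0$,
$$k_-\min(|s|,|s|^p)\le|g(s)|\le k_+|s|.\tag{4}$$

Let $H^1_D=\{v\in H^1(\Omega):v=0\text{ on }\partial\Omega_D\}$. Problem $(S)$ defines a semigroup of contractions on $H^1_D\times L^2(\Omega)$. The data of strong solutions are dense, and these solutions satisfy $E'=-\int_{\partial\Omega}a\,u'g(u')$; see [K, CLO].

Put $\Gamma_+=\{y\in\Gamma:\mathbf m\cdot\tau(y)>0\}$. We replace (O) by the following condition.

**(C)** There are $\varphi\in C^\infty(\overline\Omega)$ and $C_0>0$ such that $\varphi>0$ on $\Gamma_+$ and, at the points where $\varphi>0$,
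$$\nabla^2\varphi\text{ is positive definite},\qquad\partial_\nu\varphi\le0\text{ on }\partial\Omega_D,\qquad0\le\partial_\nu\varphi\le C_0\,\mathbf m\cdot\nu\text{ on }\partial\Omega_N.$$

### Exponential boundary stabilization

**Theorem 1.** *Assume (1)–(4) with $p=1$, and (C). There are $C,c>0$ such that every finite energy solution of $(S)$ satisfies*
$$E(u,t)\le Ce^{-ct}E(u,0)\qquad(t\ge0).$$

### Rational boundary stabilization

**Theorem 2.** *Assume (1)–(4) with $p>1$, and (C). Every finite energy solution of $(S)$ satisfies*
$$E(u,t)\le C\,t^{-2/(p-1)}\qquad(t>0),$$
*where $C$ depends on the solution only through an upper bound for $E(u,0)$.*

**Corollary 3.** *Assume (1)–(4). Condition (C), and hence the above decay, holds in each of the following cases:*

1. *$\mathbf m$ satisfies (O);*
2. *$\mathbf m$ is a gradient, for instance $\mathbf m=\mathbf x-\mathbf x_0$ with any $\mathbf x_0\in\mathbb R^n$;*
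3. *$\mathbf m=(dI+A)(\mathbf x-\mathbf x_0)$ with $\|A\|\le c_0d$, where $c_0>0$ depends only on $\Omega$ and $\mathbf x_0$.*

*In cases 2 and 3, the sign of $\mathbf m\cdot\tau$ is arbitrary.*

**Remark.** Case 1 contains the decay rates of [CLO, CL] in smooth geometry. Those papers need less smoothness and give constructive constants, whereas ours come from a compactness argument. We do not decide whether (C) can be dropped for strongly rotated multipliers.

We prove a resolvent estimate by contradiction, using semiclassical measures as in [Le, CR2]. Section 2 gives the Rellich relations. Section 3 gives criteria for the vanishing of the singular coefficient. In Section 4 we verify them where $\varphi$ is largest on the support of the measure, and we conclude. Corollary 3 is proved in Section 5. The semiclassical calculus is used as presented in [Z].

## 2. Rellich relations

### 2.1. The singular coefficient

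Let $z$ be the distance to $\partial\Omega$. A point near $\Gamma$ has coordinates $(x,z,y)$, $y\in\Gamma$, if its projection on $\partial\Omega$ is $\exp_y(x\tau(y))$. Thus $\partial\Omega_D$ is locally $\{z=0,x>0\}$.

Write $x=r\cos\theta$, $z=r\sin\theta$, $T_s=\Omega\cap\{r<s\}$ and $\|\cdot\|_s=\|\cdot\|_{L^2(T_s)}$. Fix $s_0>0$ such that $z$ is smooth on $\{z<4s_0\}$ and the coordinates are valid on $T_{4s_0}$. Let $D_s$ be the planar half-disc of radius $s$ with $0<\theta<\pi$.

With dual variables $(\xi,\sigma,\eta)$, the Euclidean symbol is
$$|\boldsymbol\xi|^2=\xi^2+\sigma^2+|\eta|^2-2x\kappa_1(y,\eta)-2z\kappa_2(y,\eta)+z\xi\,q_1+q_2.\tag{5}$$
Here $|\eta|$ is the norm on $T^*\Gamma$, and $\kappa_1,\kappa_2$ are quadratic in $\eta$. The term $q_1$ is linear in $(\xi,\eta)$, and $q_2$ is quadratic in $\eta$ with coefficients $O(r^2)$. In particular,
$$\Delta=\partial_x^2+\partial_z^2+\Delta_\Gamma+O(r)\nabla^2+O(1)\nabla,\qquad\nabla x\cdot\nabla=\partial_x+O(z)\nabla,\qquad\nabla x\cdot\nabla z=0.\tag{6}$$
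If $n=2$, then $\Gamma$ is finite, $\eta=0$ and $\Delta_\Gamma=0$.

**Lemma 4.** *Let $s\le s_0$ and $w,G\in H^1(T_{2s})$. Assume that $\Delta w\in L^2$, $w=0$ on $\partial\Omega_D$ and $\partial_\nu w=G$ on $\partial\Omega_N$. Then, with $C$ independent of $s$,*
$$\|r\nabla^2w\|_s\le C\big(\|\nabla w\|_{2s}+\|r\Delta w\|_{2s}+\|G\|_{2s}+\|r\nabla G\|_{2s}\big).\tag{7}$$
*Moreover $\partial_yw\in H^1(T_s)$, and there is a unique $\zeta(w)\in L^2(\Gamma)$ such that*
$$w-\zeta(w)\,r^{1/2}\sin(\theta/2)\in L^2(\Gamma;H^2(D_s)).$$

*Proof.* Cover $T_s$ by balls whose radii are a small fixed multiple of their distance to $\Gamma$, and whose doubles have bounded overlap. Each doubled ball meets at most one type of boundary condition. Apply the rescaled interior, Dirichlet or Neumann $H^2$ estimate. Poincaré's inequality removes the norm of $w$, after subtraction of a constant if the ball does not meet $\partial\Omega_D$. Summation gives (7).

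Difference quotients in $y$ preserve the Dirichlet condition and give $\partial_yw\in H^1$, as in [BLM].

By (6) and (7), for almost every $y$ the function $w(\cdot,\cdot,y)$ solves a planar mixed problem with Laplacian in $L^2$ and Neumann datum in $H^{1/2}$. The norms of these data are square integrable in $y$. Such a solution is locally a multiple of $r^{1/2}\sin(\theta/2)$ plus an $H^2$ function, both bounded by the data and the $H^1$ norm [G1, Chapter 4]. ∎

### 2.2. A relation for general fields

The next identity is that of [BLM, CLO, CL], in the form we need.

**Proposition 5.** *Let $w\in H^1_D$ satisfy $\Delta w\in L^2$ and $\partial_\nu w=G$ on $\partial\Omega_N$, with $G\in H^1(\Omega)$. Let $V$ be a smooth real field with $V\cdot\nu=0$ on $\Gamma$, and put $Mw=V\cdot\nabla w+\frac12(\operatorname{div}V)w$. Then, for $h>0$,*
$$\begin{aligned}h^2\operatorname{Re}\int_\Omega\Big(\nabla V\,\nabla w\cdot\nabla\bar w+\tfrac12\bar w\,\nabla w\cdot\nabla\operatorname{div}V\Big)={}&-\operatorname{Re}\int_\Omega(h^2\Delta+1)w\,\overline{Mw}+\frac\pi8\int_\Gamma V\cdot\tau\,|h\zeta(w)|^2\\&+\int_{\partial\Omega}\Big(h^2\operatorname{Re}\partial_\nu w\,\overline{Mw}-\tfrac12V\cdot\nu\,(|h\nabla w|^2-|w|^2)\Big).\end{aligned}\tag{8}$$

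*Proof.* Let $J=h^2\operatorname{Re}(\overline{Mw}\,\nabla w)-\frac12(|h\nabla w|^2-|w|^2)V$. Away from $\Gamma$, its divergence is the integrand on the left plus $\operatorname{Re}((h^2\Delta+1)w\,\overline{Mw})$. Integrate against $\chi(r/\delta)$, where $\chi=0$ near $0$ and $\chi=1$ on $[1,\infty)$, and let $\delta\to0$.

By Lemma 4, $\nabla w$ equals $\zeta(w)\nabla_{x,z}(r^{1/2}\sin\frac\theta2)$ plus a remainder in $L^2(\Gamma;H^1(D_{s_0}))$. Since $V\cdot\nu=O(r)$, the boundary integrand is integrable. The squared $L^2(T_\delta)$ norm of the remainder is $o(\delta)$, because $H^1(D_{s_0})\subset L^4$. Hence
$$\int_\Omega J\cdot\nabla\big(\chi(r/\delta)\big)\longrightarrow\int_\Gamma V\cdot\tau\,|h\zeta(w)|^2\int_0^\pi\Big(-\tfrac14\sin^2\tfrac\theta2-\tfrac18\cos\theta\Big)d\theta.$$
The last integral equals $-\pi/8$. ∎

We shall use (8) with $V=\chi\,\beta(t/s)\nabla t$, where $t$ is $x$ or $z$, and $h\le s\le s_0$. Here $\chi\ge0$ is a fixed cut-off, $\beta(0)=0$, and $0\le\beta'\in C_c^\infty(\mathbb R)$. This field is tangent to $\partial\Omega$ and vanishes on $\Gamma$. We have
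$$\nabla\operatorname{div}V=\chi s^{-2}\beta''(t/s)|\nabla t|^2\nabla t+O(1/s),\qquad|\beta''|^2\le C\beta'.$$
If $\|w\|+\|h\nabla w\|=O(1)$, Young's inequality shows that the left side of (8) is at least
$$\frac1{2s}\int\chi\beta'(t/s)|h\nabla t\cdot\nabla w|^2+h^2\operatorname{Re}\int\beta(t/s)\,\nabla(\chi\nabla t)\nabla w\cdot\nabla\bar w-C\Big(\frac{h^2}{s^3}+\frac hs\Big).\tag{9}$$

### 2.3. High-frequency estimates

A *quasimode* is a sequence $u=u_h\in H^1_D$, $h\to0^+$, such that
$$\|u\|_{L^2}=1,\qquad\|(h^2\Delta+1)u\|_{L^2}=o(h),\qquad h\partial_\nu u=-iau\ \text{ on }\partial\Omega_N.$$

**Proposition 6.** *Under (1)–(3) and (C), there is no quasimode.*

The proof ends in Section 4.2. Until then we fix a quasimode, pass to subsequences freely, and write $\zeta=\zeta(u)$ and $\ell=h^{2/3}$. The weak formulation is
$$\int_\Omega(h^2\nabla u\cdot\nabla\bar v-u\bar v)+ih\int_{\partial\Omega}au\bar v=o(h)\|v\|\qquad(v\in H^1_D).\tag{10}$$

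**Lemma 7.** *We have $\|h\nabla u\|\to1$, $\int_{\partial\Omega}a|u|^2\to0$, and*
$$\int_{\partial\Omega}a|h\nabla u|^2+\|h\zeta\|^2_{L^2(\Gamma)}+h^2\|r\nabla^2u\|_{s_0}\le C.\tag{11}$$
*For $\ell\le s\le s_0$,*
$$\int_{z<s}|h\partial_zu|^2+\int_{T_{s_0}\cap\{|x|<s\}}|h\nabla x\cdot\nabla u|^2+\|h\nabla_{x,z}u\|_s^2\le Cs.\tag{12}$$
*Finally,*
$$\sup_{0\le z\le\ell}\|u(z)\|^2_{L^2(\partial\Omega)}\le C/\ell.\tag{13}$$

*Proof.* The two limits follow from (10) with $v=u$. The bound on $r\nabla^2u$ follows from (7).

Let $Y^2=\int_{\partial\Omega}a|h\nabla u|^2$, which is finite. Identity (8) with $V=\chi\nabla x$, where $\chi=1$ near $\Gamma$, gives $\|h\zeta\|^2\le C+o(1)Y$. For any $V$, the boundary integrand on $\partial\Omega_D$ is $\frac12V\cdot\nu|h\partial_\nu u|^2$. Thus $V=\mathbf m$ gives $Y^2\le C+o(1)Y+C\|h\zeta\|^2$. This proves (11).

For the fields in (9), the right side of (8) is therefore $o(1)$. Since $h^2s^{-3}\le1$, taking $\beta'\ge1$ on $[-1,1]$ bounds the first two terms of (12). The third is then bounded by (6).

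Lastly, for $z\le\ell$,
$$\|u(z)\|^2\le C\ell^{-1}\|u\|^2+C\ell\int_{z<\ell}|\partial_zu|^2\le C/\ell.\qquad∎$$

Let $\tilde u=\chi(z/h^{5/6})u$, extended by zero, where $\chi=0$ near $0$ and $\chi=1$ on $[1,\infty)$. By (13), $\int_{z<2h^{5/6}}|u|^2\to0$. Take the real part of (10), with $v$ equal to $u$ times the square of a cut-off of this strip. We get $\int_{z<h^{5/6}}|h\nabla u|^2\to0$. Hence
$$\|u-\tilde u\|+\|h\nabla(u-\tilde u)\|\to0,\qquad\|(h^2\Delta+1)\tilde u\|_{L^2(\mathbb R^n)}\to0.$$

Consequently $\tilde u$ has a semiclassical measure $\mu$, which is a probability measure on $\overline\Omega\times\{|\boldsymbol\xi|=1\}$. Let $H=\boldsymbol\xi\cdot\nabla_{\mathbf x}$ be the Hamilton field of $|\boldsymbol\xi|^2/2$. Over $\Omega$, the measure $\mu$ is invariant under $H$ [Z, Chapter 5].

The part of $\tilde u$ with frequencies $|\boldsymbol\xi|\ge2$ tends to zero in the semiclassical space $H^2_h$. So $\mu$ also gives the limits for operators that are pseudodifferential in some variables and differential, of order at most two, in the others.

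Letting $h\to0$ and then $s\to0$ in (12), we find that, over $\{r<s_0\}$,
$$\sigma=0\quad\mu\text{-a.e. on }\{z=0\},\qquad Hx=0\quad\mu\text{-a.e. on }\{x=0\}.\tag{14}$$

Now let $V$ be a fixed field with $V\cdot\nu\le0$ on $\partial\Omega_D$ and $0\le V\cdot\nu\le Ca$ on $\partial\Omega_N$. By Lemma 7, the boundary integral in (8) is at most $o(1)$. Therefore
$$\int\nabla V\,\boldsymbol\xi\cdot\boldsymbol\xi\,d\mu\le\frac\pi8\liminf\int_\Gamma V\cdot\tau\,|h\zeta|^2.\tag{15}$$

## 3. Vanishing of the singular coefficient

### 3.1. Bi-dimensional models

We use coordinates $(X,Z)=(R\cos\theta,R\sin\theta)$. Consider functions $W$ on $D_2$ which vanish on $\{\theta=0\}$ and satisfy $W-\zeta(W)R^{1/2}\sin\frac\theta2\in H^2(D_2)$ for some number $\zeta(W)$. For $E\in\mathbb R$, set
$$N_E(W)=\|W\|_{L^2(D_2)}+\|(\Delta+E)W\|_{L^2(D_2)}+\|R^{-1/2}\partial_ZW\|_{L^2(\{\theta=\pi\})}.$$

The next lemma bounds $\zeta(W)$, up to a small error, by incoming and outgoing waves in prescribed directions.

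**Lemma 8.** *Let $I_\pm\subset(0,\pi)$ be non-empty open intervals such that either $I_+=I_-=(0,\pi/2)$ or $I_-=\pi-I_+$. For every $\varepsilon>0$ there are $C_\varepsilon$ and $\Phi_\pm\in C_c^\infty(\{1<R<2,\ \theta\in I_\pm\})$ such that, for all $W$ and $E$,*
$$|\zeta(W)|\le\varepsilon\|\nabla W\|+C_\varepsilon N_E(W)+\sum_\pm k\Big|\int_{D_2}We^{\pm ikR}\Phi_\pm\Big|,\qquad k=\max(E,0)^{1/2}.\tag{16}$$
*Moreover $|\zeta(W)|\le o(1)N_E(W)$ as $E\to-\infty$, uniformly in $W$.*

*Proof.* We use dual singular functions, as in [G1], and exploit the freedom to add regular solutions to them.

Put $f_j(\theta)=\sin((j+\frac12)\theta)$ for $j\ge0$. Let $S=R^{-1/2}e^{-\sqrt{-E}R}f_0$ if $E<0$, and $S=R^{-1/2}\cos(kR)f_0$ if $0\le E<1$. If $E\ge1$, let
$$S=R^{-1/2}\Big(\cos(kR)f_0+\sum_{j\ge0}c_jS_j(kR)f_j\Big),\qquad S_j(t)=\sqrt{\pi t/2}\,J_{j+1/2}(t).$$
The finitely many non-zero $c_j$ will be chosen independently of $k$.

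In all cases $(\Delta+E)S=0$, $S=0$ on $\{\theta=0\}$, $\partial_ZS=0$ on $\{\theta=\pi\}$, and $|S|\le CR^{-1/2}$ uniformly in $E$. Let $\chi(R)$ equal $1$ near $[0,1]$ and $0$ near $2$. Apply Green's formula to $W$ and $\chi S$ on $D_2\setminus D_\delta$. The contribution of the small half-circle tends to $\pm\frac\pi2\zeta(W)$ as $\delta\to0$. Thus
$$\frac\pi2|\zeta(W)|\le\Big|\int\chi S\,(\Delta+E)W\Big|+\Big|\int_{\theta=\pi}\chi S\,\partial_ZW\Big|+\Big|\int W\,[\Delta,\chi]S\Big|.$$
This proves (16) for $E<1$. It also proves the last assertion, by dominated convergence.

Let $E\ge1$. For $t\ge1$ we have $S_j'(t)=\cos(t-j\pi/2)+O(1/t)$. With $d_j=(-i)^jc_j$, it follows that
$$[\Delta,\chi]S=k\chi'R^{-1/2}\big(e^{ikR}A_++e^{-ikR}A_-\big)+O(1),\qquad A_\pm=\pm if_0+\sum_j(\pm1)^jd_jf_j.$$

We claim that the pairs $(f_j,(-1)^jf_j)$, together with $C_c^\infty(I_+)\times C_c^\infty(I_-)$, span a dense subspace of $L^2(0,\pi)^2$. Let $(g_+,g_-)$ annihilate this subspace, so that $g_\pm=0$ on $I_\pm$. On $(-\pi,\pi)$, let $g_o$ be the odd extension of $g_+$ and $g_e$ the even extension of $g_-(\pi-\cdot)$. Put $G=g_e+ig_o$. Since $(-1)^jf_j(\pi-\theta)=\cos((j+\frac12)\theta)$, we have
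$$\int_{-\pi}^\pi G(\theta)e^{-i(j+1/2)\theta}d\theta=0\qquad(j\ge0).$$
Thus $G$ contains only the frequencies $-\frac12,-\frac32,\dots$

- If $I_-=\pi-I_+$, then $G$ vanishes on $I_+$. A function of the Hardy space of the circle which vanishes on an interval is zero (F. and M. Riesz). Hence $G=0$.
- If $I_\pm=(0,\pi/2)$, then $g_eg_o=0$, so $G(\theta)^2=G(-\theta)^2$. The left side has only negative frequencies and the right side only positive ones. Again $G=0$.

This proves the claim. Choose the $d_j$ and $A_\pm^0\in C_c^\infty(I_\pm)$ with $\|A_\pm-A^0_\pm\|_{L^2}\le\varepsilon$, and set $\Phi_\pm=\frac2\pi\chi'R^{-1/2}A_\pm^0$. The resulting error is at most $C\varepsilon k\|W\|_{L^2(\operatorname{supp}\chi')}$. Multiplying $(\Delta+k^2)W$ by $\overline W$ times a fixed cut-off and integrating by parts gives
$$k\|W\|_{L^2(\operatorname{supp}\chi')}\le C\big(\|\nabla W\|+N_E(W)\big).$$
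These two constants $C$ are absolute, so (16) follows after rescaling $\varepsilon$. ∎

The second model concerns waves tangent to $\Gamma$. It rests on the absence of bound states in a constant force field, which is classical in the whole space [AH].

**Lemma 9.** *Let $\mathcal K\subset(0,\infty)\times\mathbb R$ be compact and $L_0,\varepsilon>0$. There is $L\ge L_0$ such that*
$$\|U\|^2_{L^2(D_{L_0})}\le\varepsilon\int_{D_L}\Big(|U|^2+\frac{|\nabla U|^2}{1+R^2}\Big)+L\big\|(\Delta+E+2\kappa_1X+2\kappa_2Z)U\big\|^2_{H^{-1}(D_L)}$$
*for all $E\in\mathbb R$, all $(\kappa_1,\kappa_2)\in\mathcal K$ and all $U\in H^1(D_L)$ vanishing on $\{\theta=0\}$.*

*Proof.* Otherwise there are counterexamples $U_L$, with $L\to\infty$, of norm $1$ in $L^2(D_{L_0})$. A subsequence converges on bounded sets, weakly in $H^1$ and strongly in $L^2$. Its limit $U\ne0$ is square integrable on the half-plane and vanishes on $\{\theta=0\}$.

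The sequence $E_LU_L$ is bounded in $H^{-1}(D_{L_0})$, so $E_L$ is bounded. Therefore $(\Delta+E+2\kappa_1X+2\kappa_2Z)U=0$ for some parameters with $\kappa_1>0$.

The expression $-\partial_Z^2-2\kappa_2Z$ is in the limit point case at infinity. With the Dirichlet condition at $0$, it is thus self-adjoint on its maximal domain in $L^2(0,\infty)$. By the equation, $\int\alpha(X)U(X,\cdot)\,dX$ belongs to this domain for every $\alpha\in C_c^\infty(0,\infty)$.

Pass to a spectral representation of this operator. For almost every value $t$ of the spectral variable, we obtain $\hat U(\cdot,t)\in L^2(0,\infty)$ with
$$\partial_X^2\hat U+(E-t+2\kappa_1X)\hat U=0.$$
Non-zero solutions of this Airy equation oscillate with amplitude of order $X^{-1/4}$, so they are not in $L^2$. Hence $U=0$ for $X>0$. By analyticity $U=0$, a contradiction. ∎

### 3.2. General case

Let $B=\operatorname{Op}_h(b)$ act in the variable $y$, with $b\in C_c^\infty(T^*\Gamma)$ real. Let $w$ be either $u$ or $Bu$. Then
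$$\|w\|_{s_0}+\|h\nabla w\|_{s_0}=O(1),\qquad\|(h^2\Delta+1)w\|_{s_0}=O(h).\tag{17}$$
Indeed, by (5), the commutator $[h^2\Delta,B]u$ is bounded by $Ch(\|u\|+\|h\nabla u\|+h^2\|z\partial_x^2u\|_{s_0})$, and (11) applies.

The Neumann datum of $Bu$ is $G=-ih^{-1}B(\mathbf m\cdot\nu\,u)$, where $\mathbf m\cdot\nu=O(|x|)$ is extended independently of $z$. The same formula without $B$ holds for $u$. For $\ell\le s\le h^{1/2}$, estimates (6) and (7) therefore give
$$\|(\partial_x^2+\partial_z^2+\Delta_\Gamma+h^{-2})w\|_{2s}\le C\big(h^{-1}+sh^{-2}\|w\|_{4s}+s^2h^{-2}\big).$$

Set $W(X,Z,y)=hs^{-1/2}w(sX,sZ,y)$, whose singular coefficient is $h\zeta(w)$. Expand $W=\sum_{j\ge1}W_j(X,Z)e_j(y)$ in an orthonormal basis with $-\Delta_\Gamma e_j=\lambda_j^2e_j$, and put $E_j=s^2(h^{-2}-\lambda_j^2)$. The squares of the boundary terms in $N_{E_j}(W_j)$ have sum at most $Cs\int_{\partial\Omega}a|u|^2$. Rescaling (12) and the last display, we obtain
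$$\sum_j\|\nabla W_j\|^2\le C,\qquad\Big(\sum_jN_{E_j}(W_j)^2\Big)^{1/2}\le C\Big(\frac h{s^{3/2}}+\frac{s^{3/2}}h\|w\|_{4s}+h^{1/4}\Big).\tag{18}$$

Let $\rho$ be a semiclassical measure on $T^*\Gamma$ of the bounded sequence $h\zeta$. Take $w=u$ and $s=\ell$ in (18). By the last assertion of Lemma 8, the part of $h\zeta$ with $h^2\lambda_j^2\ge2$ tends to zero. So no mass escapes to infinite frequency, and (15) becomes
$$\int\nabla V\,\boldsymbol\xi\cdot\boldsymbol\xi\,d\mu\le\frac\pi8\int V\cdot\tau\,d\rho.\tag{19}$$

For $p_0=(y_0,\eta_0)\in T^*\Gamma$, the words *near $p_0$* will mean that $(x,z,y,\eta)$ is close to $(0,0,y_0,\eta_0)$. If $|\eta_0|=1$, there is exactly one unit covector $\omega_0$ above $p_0$. At this point, (5) gives
$$\xi=\sigma=Hx=Hz=0,\qquad H^2x=\kappa_1(p_0).\tag{20}$$

**Proposition 10.** *We have $p_0\notin\operatorname{supp}\rho$ in each of the following cases:*

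*(a) $\mu=0$ near $p_0$;*

*(b) $|\eta_0|=1$, $\kappa_1(p_0)>0$, and $\mu=0$ on $\{x>0\}$ near $p_0$;*

*(c) for some $\xi_0$ with $\xi_0^2<1-|\eta_0|^2$, we have $\mu=0$ on $\{z>0\}$ near $p_0$ when $\xi$ is close to $\xi_0$.*

*Proof.* Take $b$ with $b(p_0)=1$ and sufficiently small support, and let $w=Bu$. We show that $hB\zeta\to0$.

**Step 1: choice of the scale.** We first prove that
$$\|w\|_{L_0\ell}\to0\quad\text{for each fixed }L_0.\tag{21}$$
The upper limit of the square of this norm is at most $\int_{r=0}b^2d\mu$. This integral is zero in case (a). It is also zero in case (c), since by (14) we have $|\eta|=1$ almost everywhere on $\{r=0\}$.

In case (b), let $U=\ell u(\ell X,\ell Z,y)$. By (12), $\int_{D_L\times\Gamma}|\nabla_{X,Z}U|^2\le CL$ for $1\le L\le s_0/\ell$. A dyadic sum then gives
$$\int_{D_L\times\Gamma}\Big(|U|^2+\frac{|\nabla_{X,Z}U|^2}{1+R^2}\Big)\le C,$$
with $C$ independent of $L$.

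Divide the equation in (17) by $\ell$ and use (5). For fixed $L$ and any compactly supported symbol $b$,
$$\Big(\Delta_{X,Z}+\ell^{-1}(1+h^2\Delta_\Gamma)+2X\kappa_1(y,hD_y)+2Z\kappa_2(y,hD_y)\Big)BU\to0\quad\text{in }H^{-1}(D_L;L^2(\Gamma)).$$
Indeed, $q_2$ and the $z\xi^2$ term contribute $O(\ell)$. The $z\xi\eta$ term and the first-order terms contribute $O(h/\ell)$.

Given $\varepsilon$, take $L$ from Lemma 9 with $\mathcal K=(\kappa_1,\kappa_2)(\operatorname{supp}b)$. Given $\delta$, write $b^2=\sum b_i^2$, a finite sum in which $(\kappa_1,\kappa_2)$ stays within $\delta$ of a point of $\mathcal K$ on each $\operatorname{supp}b_i$. Apply Lemma 9, with this point as parameter, to every coefficient of $\operatorname{Op}_h(b_i)U$ in the basis $(e_j)$. Summing over $j$ and $i$ and using the symbolic calculus, we get
$$\limsup\|BU\|^2_{L^2(D_{L_0}\times\Gamma)}\le C\varepsilon+CL^3\delta^2,$$
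with $C$ independent of $\varepsilon$, $L$ and $\delta$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (21).

By a diagonal argument we can now choose $s=L(h)\ell\le h^{1/2}$ such that $L(h)\to\infty$ and $L(h)^{3/2}\|w\|_{4s}\to0$. The second bound in (18) then tends to zero. Put $k_j=\max(E_j,0)^{1/2}$. By (16), it remains to find intervals $I_\pm$ as in Lemma 8 such that
$$\sum_jk_j^2\Big|\int_{D_2}W_je^{\pm ik_jR}\Phi_\pm\Big|^2\to0\tag{22}$$
for all $\Phi_\pm\in C_c^\infty(\{1<R<2,\ \theta\in I_\pm\})$. This will give $\limsup\|hB\zeta\|\le C\varepsilon$ for every $\varepsilon$.

**Step 2: cases (a) and (b).** Take $I_\pm=(0,\pi/2)$, so that $X\ge c>0$ on $\operatorname{supp}\Phi_\pm$. We have $ke^{\pm ikR}=\mp i(\cos\theta)^{-1}\partial_Xe^{\pm ikR}$ and $\|W\|\to0$. After an integration by parts and a use of (6), it suffices to prove
$$\frac1s\int_{T_{2s}\cap\{x>cs\}}|h\nabla x\cdot\nabla w|^2\to0.\tag{23}$$

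Let $w_0=\chi_0(r)w$, where $\chi_0$ is a fixed cut-off of small support, equal to $1$ near $0$. It still satisfies (17). Choose $\beta=\beta_1^2$ as in (9), with $\beta_1$ smooth, $\beta=0$ on $(-\infty,c/2]$ and $\beta'\ge1$ on $[c,2]$. Apply (8) and (9) to $w_0$, with $t=x$ and $\chi=1$ near $\operatorname{supp}\chi_0$. The boundary terms vanish, because the field is tangent and meets only $\partial\Omega_D$. Since $h^2s^{-3}\to0$,
$$\frac1{2s}\int\beta'(x/s)|h\nabla x\cdot\nabla w_0|^2+h^2\int\beta(x/s)\,\nabla^2x\,\nabla w_0\cdot\nabla\bar w_0\le C\|h\nabla x\cdot\nabla w_0\|_{L^2(x>0)}+o(1).$$
The right side tends to zero, because $\int_{x\ge0}(\chi_0b\,Hx)^2d\mu=0$ by the hypothesis and (14).

For the second term on the left, consider $\beta_1(x/s)\chi_0B\tilde u$, which is bounded in $H_h^2$. Multiplication by $\beta_1(x/s)$ commutes with $h\nabla$, and with operators of compactly supported symbol, up to $O(h/s)$. So every semiclassical measure of this sequence is supported in $\operatorname{supp}\mu\cap\operatorname{supp}(\chi_0b)$. This set is empty in case (a). In case (b), $\nabla^2x\,\boldsymbol\xi\cdot\boldsymbol\xi=H^2x$ is positive on it, by (20). The second term thus has non-negative lower limit, and (23) follows.

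**Step 3: case (c).** Let $w^\flat=\chi(x)\psi(hD_x)\chi(x)w$, where $\chi=1$ near $0$, $\psi=1$ near $\xi_0$, and both have small support. We claim that, for small $z_0>0$,
$$\sup_{0<z<z_0}\|w^\flat(z)\|_{L^2(dx\,dy)}\to0.\tag{24}$$

We have $(h^2\partial_z^2+\Lambda(z))w^\flat=O(h)$ in $L^2(0<z<z_0)$, where $\Lambda(z)$ is a symmetric differential operator in $(x,y)$ with principal symbol $1-|\boldsymbol\xi|^2+\sigma^2$. This symbol is positive on $\operatorname{supp}(\chi\psi b)$. Put
$$\mathcal E(z)=\|h\partial_zw^\flat(z)\|^2+\langle\Lambda(z)w^\flat(z),w^\flat(z)\rangle,\qquad\epsilon_h=\|(w^\flat,h\partial_zw^\flat)\|_{L^2(0<z<z_0)}.$$
The equation gives $\int_0^{z_0}(|\mathcal E|+|\mathcal E'|)\le C\epsilon_h$. By Gårding's inequality,
$$\sup_z\big(\|w^\flat(z)\|^2+\|h\partial_zw^\flat(z)\|^2\big)\le C\epsilon_h+O(h^\infty).$$
The right side is bounded, so $\{z<\delta\}$ contributes at most $C\delta$ to $\epsilon_h^2$. By (c), $\{z>\delta\}$ contributes $o(1)$. Thus $\epsilon_h\to0$, which proves (24).

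Write $k_j=(s/h)v_j$, so that $0\le v_j\le1$, and let $v=(1-|\eta_0|^2)^{1/2}$. The contribution of $w^\flat$ to (22) is at most $Cs^{-1}\|w^\flat\|_{2s}^2$, which tends to zero by (24).

On $T_{2s}$ the remainder is $(1-\psi(hD_x))\chi w$. Let $I_+$ be a small interval around $\arccos(-\xi_0/v)$, and $I_-=\pi-I_+$. For some $\delta>0$, we have $\psi=1$ near $\mp v'\cos\theta$ whenever $\theta\in\overline{I_\pm}$ and $|v'-v|\le\delta$.

If $\operatorname{supp}b$ is small, the indices with $|v_j-v|>\delta$ contribute $O(h^\infty)$, by the functional calculus. For the other indices, transpose $1-\psi(hD_x)$ in (22). Since $\partial_XR=\cos\theta$, non-stationary phase gives
$$\big\|\big(1-\psi(-\tfrac hsD_X)\big)\big(e^{\pm ik_jR}\Phi_\pm\big)\big\|_{L^2}=O\big((h/s)^\infty\big),$$
uniformly in these $j$. The rescaling of $\chi w$ is bounded in $L^2(\mathbb R\times(0,2)\times\Gamma)$, so (22) follows. ∎

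## 4. Proof of linear and non-linear stabilization

### 4.1. Curves in the support of the measure

Fix $p_0\in T^*\Gamma$ and coordinates on $\Gamma$ near $y_0$. Put $\Pi=(x,z,y,\eta,r^2\xi)$. This map forgets $\sigma$ everywhere and $\xi$ over $\Gamma$, which are the variables that can jump by reflection or diffraction.

**Lemma 11.** *There is $t_0>0$ with the following property. For each $\omega\in\operatorname{supp}\mu$ near $p_0$, there is a Lipschitz curve $c:[-t_0,t_0]\to\Pi(\operatorname{supp}\mu)$ such that $c(0)=\Pi(\omega)$ and, for almost every $t$,*
$$c'(t)\in\operatorname{conv}\{H\Pi(\omega'):\omega'\in\operatorname{supp}\mu,\ \Pi(\omega')=c(t)\}.$$

*Proof.* We first show that
$$\int Hq\,d\mu=0\tag{25}$$
for real, smooth, compactly supported symbols of two types: $q(x,z,y,\eta)$, and $q(x,z,y,\xi,\eta)$ vanishing near $r=0$.

Quantize $q$ in $y$ in the first case and in $(x,y)$ in the second. Cut off the kernel near the diagonal and take the self-adjoint part in $L^2(\Omega)$. The resulting operator $Q$ preserves $H_D^1$.

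Since $a$ is Lipschitz, $\sqrt a$ is Hölder of order $1/2$. Schur's test gives $[Q,\sqrt a]=O(h^{1/2})$ on $L^2(\partial\Omega)$. By (13),
$$\|\sqrt a\,Qu\|_{L^2(\partial\Omega)}\le C\|\sqrt a\,u\|_{L^2(\partial\Omega)}+Ch^{1/6}\to0.$$
The imaginary part of (10) with $v=Qu$, divided by $h$, now gives, in Cartesian coordinates,
$$\operatorname{Im}\sum_i\langle h\partial_iu,[\partial_i,Q]u\rangle\to0.$$
The operators $[\partial_i,Q]$ are uniformly bounded from $H_h^1$ to $L^2$, so we may replace $u$ by $\tilde u$. Integrating by parts, we get $h^{-1}\langle[h^2\Delta,Q]\tilde u,\tilde u\rangle\to0$. This is (25).

Let $\chi(x,z,y,\eta)$ be a cut-off equal to $1$ near $p_0$, and put $\Pi_1=(\chi,\chi\Pi)$. For smooth $F$, identity (25) also holds for $q=F\circ\Pi_1$. To see this, multiply $r^2\xi$ by a cut-off vanishing for $r<\delta$. Near the unit cosphere bundle, the modified symbol is a constant plus symbols of the two types, and it converges to $F\circ\Pi_1$ in $C^1$ as $\delta\to0$.

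Thus $\mu_1=(\Pi_1)_*\mu$ satisfies $\operatorname{div}(\mathbf v\mu_1)=0$, where $\mathbf v$ is the conditional expectation of $H\Pi_1$ given $\Pi_1$. This field is bounded. By Ambrosio's superposition principle [AGS, Theorem 8.2.1], there is a probability measure on the absolutely continuous solutions of $c'=\mathbf v(c)$ on $[-1,1]$ under which every $c(t)$ has law $\mu_1$.

Almost all these curves stay in $\operatorname{supp}\mu_1$ and satisfy the stated inclusion for $\Pi_1$. Their values at $0$ are dense in $\operatorname{supp}\mu_1$. The right side of the inclusion is upper semicontinuous with compact convex values, so the inclusion is preserved by uniform limits [AC, Chapter 1]. Ascoli's theorem then gives a curve through every point of $\operatorname{supp}\mu_1$. A curve starting near $p_0$ remains for a uniform time in the interior of $\{\chi=1\}$. ∎

### 4.2. Proof of Proposition 6

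Let $\varphi$ be given by (C), and let $\varphi_*$ be its maximum on $\operatorname{supp}\mu$.

**Lemma 12.** *Suppose that $\varphi(y_0)=\varphi_*>0$ and $\alpha:=\partial_\tau\varphi(y_0)\ge0$, where $y_0\in\Gamma$. Then every $p_0=(y_0,\eta_0)$ satisfies one of the conditions (a), (b), (c) of Proposition 10.*

*Proof.* If $|\eta_0|>1$, then (a) holds. Otherwise put $v=(1-|\eta_0|^2)^{1/2}$ and $q_0=\eta_0\cdot\nabla_\Gamma\varphi(y_0)$. By (C), $\partial_\nu\varphi=0$ on $\Gamma$ near $y_0$. So at the unit covectors above $p_0$,
$$H\varphi=\alpha\xi+q_0,\qquad\xi^2+\sigma^2=v^2.$$

*Case 1: $|q_0|>\alpha v$.* Then $H\varphi$ has a strict sign near $p_0$. If a point of $\operatorname{supp}\mu$ lay above $p_0$, its curve would enter $\{\varphi>\varphi_*\}$ in one time direction. Hence (a) holds, since $\operatorname{supp}\mu$ is compact.

*Case 2: $v>0$ and $|q_0|\le\alpha v$.* Choose $\xi_*\in[-v,v]$ with $\alpha\xi_*+q_0=0$. If $|\xi_*|<v$, put $\xi_0=\xi_*$. Otherwise take $\xi_0\in(-v,v)$ close to $\xi_*$. With $\sigma_0=(v^2-\xi_0^2)^{1/2}$, the number $\alpha\xi_0+q_0$ is $0$ in the first situation and $O(\sigma_0^2)$ in the second.

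Consider the half-lines from $y_0$ with directions $(\xi_0,\sigma_0,\eta_0)$ and $-(\xi_0,-\sigma_0,\eta_0)$. Along both, for $0\le t\le c\sigma_0$, the function $z$ has positive derivative and
$$\varphi\ge\varphi_*-|\alpha\xi_0+q_0|\,t+ct^2,$$
with $c>0$ independent of $\sigma_0$. For a suitable $\xi_0$, both therefore reach $\{\varphi>\varphi_*\}$ inside $\Omega$. The same holds for nearby half-lines starting in $\{z>0\}$. The interior invariance of $\mu$ gives (c).

*Case 3: $v=0$ and $q_0=0$.* Put $\kappa=\kappa_1(p_0)$ and $\gamma=H^2\varphi(\omega_0)$. Then $\gamma>0$ by convexity. Consider the curve of a point $\omega\in\operatorname{supp}\mu$ close to $\omega_0$. Below, $o(1)$ refers to $\omega\to\omega_0$, is uniform in $t$, and is absent if $\omega=\omega_0$.

Let $e=1-|\eta|^2$, and let $H_\Gamma$ be the geodesic field on $T^*\Gamma$. By (5), $\xi^2+\sigma^2=e+O(r)$ on $\operatorname{supp}\mu$. Along the curve,
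$$(y,\eta)'=H_\Gamma(y,\eta)+O(r),\qquad e'=O(r),\qquad|x'|+|z'|\le C(|e|+r)^{1/2}.$$
It follows that $|e|+r\le Ct^2+o(1)$, and then that $|e|\le C|t|^3+o(1)$. Also, $(y,\eta)$ differs by $O(|t|^3)+o(1)$ from the geodesic through $p_0$. Where $r>0$, the variable $\xi$ is determined by the curve, and
$$x'=\xi+O(r),\qquad\xi'=\kappa+O(|t|)+o(1).\tag{26}$$

By (20), $\gamma=H_\Gamma^2(\varphi|_\Gamma)(p_0)+\alpha\kappa$. Taylor's formula therefore gives, along the curve,
$$\varphi=\varphi_*+\tfrac12\gamma t^2+\alpha\big(x(t)-\tfrac12\kappa t^2\big)+O(|t|^3)+o(1).\tag{27}$$

Suppose that $\kappa\le0$ and that (a) fails. Then we may take $\omega=\omega_0$. Let $(t_1,t_2)$ be a component of $\{0<t<t_0:r(t)>0\}$. As $t\downarrow t_1$, we have $\limsup|\xi|\le|e(t_1)|^{1/2}\le Ct_1^{3/2}$. By (26),
$$x'(t)\ge\kappa(t-t_1)-Ct^{3/2}\ge\kappa t-Ct^{3/2}\qquad(t_1<t<t_2).$$
The last bound also holds almost everywhere on $\{r=0\}$, where $x'=0$. Hence $x(t)\ge\frac12\kappa t^2-Ct^{5/2}$. Since $\alpha\ge0$, (27) gives $\varphi>\varphi_*$ for small $t>0$, which is impossible.

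Suppose that $\kappa>0$ and that (b) fails. Then we may let $\omega\to\omega_0$ with $x(\omega)>0$. The function $Hx$ does not depend on $\sigma$. So while $r>0$ we have $x'=Hx$, and $x''$ lies in the convex hull of the values of $H^2x$. By (20) these values are positive for small $|t|$.

Thus $x$ increases in one of the two time directions, and the curve does not meet $\{r=0\}$ in that direction. There (26) gives $x(t)=\frac12\kappa t^2+O(|t|^3)+o(1)$. Fixing a small $|t|$ and letting $\omega\to\omega_0$ in (27), we again obtain $\varphi>\varphi_*$. ∎

We can now finish the proof of Proposition 6. By Proposition 10(a), $\operatorname{supp}\rho$ is a compact subset of $\{|\eta|\le1,\ \varphi\le\varphi_*\}$.

Suppose that $\varphi_*>0$. By Lemma 12 and Proposition 10, $\partial_\tau\varphi<0$ on $\operatorname{supp}\rho\cap\{\varphi=\varphi_*\}$. By compactness, this remains true on $\operatorname{supp}\rho\cap\{\varphi\ge\varphi_*-\delta\}$ for some $\delta\in(0,\varphi_*)$.

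Let $F$ be smooth and non-decreasing, and vanish exactly on $(-\infty,\varphi_*-\delta]$. By (C), we may take $V=F(\varphi)\nabla\varphi$ in (19):
$$\int\Big(F(\varphi)\nabla^2\varphi\,\boldsymbol\xi\cdot\boldsymbol\xi+F'(\varphi)(\nabla\varphi\cdot\boldsymbol\xi)^2\Big)d\mu\le\frac\pi8\int F(\varphi)\,\partial_\tau\varphi\,d\rho\le0.$$
So $\mu=0$ on $\{\varphi>\varphi_*-\delta\}$, contrary to the definition of $\varphi_*$.

Therefore $\varphi_*\le0$, and $\rho$ vanishes over $\Gamma_+$. Taking $V=\mathbf m$ in (19) gives
$$0<d\le\frac\pi8\int\mathbf m\cdot\tau\,d\rho\le0.$$
This contradiction proves Proposition 6. ∎

### 4.3. Linear feedback

Let $g(s)=s$. Let $\mathcal L$ and $\mathcal B$ be the operators from $H^1_D$ to its antidual defined by $\int_\Omega\nabla u\cdot\nabla\bar v$ and $\int_{\partial\Omega}au\bar v$. For real $\lambda$, put
$$P(\lambda)=\mathcal L-\lambda^2+i\lambda\mathcal B.$$
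This is a compact perturbation of the isomorphism $\mathcal L=P(0)$.

If $\lambda\ne0$ and $P(\lambda)u=0$, then $u$ has zero Cauchy data on $\{a>0\}$. This set is non-empty because $\int_{\partial\Omega}\mathbf m\cdot\nu=\int_\Omega\operatorname{div}\mathbf m>0$. By unique continuation $u=0$. Thus $P(\lambda)$ is invertible for every real $\lambda$.

Proposition 6 and complex conjugation give $\|P(\lambda)^{-1}\|_{L^2\to L^2}\le C/|\lambda|$ for $|\lambda|\ge1$. We also have
$$\|\nabla u\|^2\le\lambda^2\|u\|^2+|\langle P(\lambda)u,u\rangle|,\qquad P(\lambda)^*=P(-\lambda).$$
These show successively that $P(\lambda)^{-1}$ is $O(1)$ from $L^2$ to $H^1_D$, $O(1)$ from $(H^1_D)'$ to $L^2$, and $O(|\lambda|)$ from $(H^1_D)'$ to $H^1_D$.

The resolvent equations of $(S)$ are $i\lambda u-v=f_1$ and $i\lambda v+\mathcal Lu+\mathcal Bv=f_2$. For $\lambda\ne0$ they are equivalent to
$$P(\lambda)v=i\lambda f_2-\mathcal Lf_1,\qquad u=(v+f_1)/(i\lambda).$$
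For $\lambda=0$ they are solved by inverting $\mathcal L$. So the resolvent exists and is bounded on the whole imaginary axis. A contraction semigroup on a Hilbert space with this property is exponentially stable, by the Gearhart–Prüss theorem [P].

### 4.4. Proof of Theorems 1 and 2

We compare $(S)$ with the linear problem, and then iterate an energy inequality as in [LT]. By Section 4.3, there is $T$ such that $E(v,T)\le\frac14E(v,0)$ for all solutions $v$ of the linear problem.

Let $u$ be a strong solution of $(S)$ and $v$ a strong solution of the linear problem. Then
$$\frac d{dt}E(u-v,t)=-\int_{\partial\Omega}a\,(g(u')-v')(u'-v')\le\int_{\partial\Omega}a\,(u'^2+g(u')^2).$$
Let the data of $v$ tend to those of $u$. Since $E(u,T)\le2E(v,T)+2E(u-v,T)$, we obtain
$$E(u,T)\le\tfrac12E(u,0)+2\int_0^T\!\!\int_{\partial\Omega}a\,(u'^2+g(u')^2).$$

By (4), $s^2+g(s)^2\le C\big(sg(s)+(sg(s))^{2/(p+1)}\big)$. Put $\mathcal E_j=E(u,jT)$ and $\delta_j=\mathcal E_j-\mathcal E_{j+1}$. The energy identity and Hölder's inequality on $[jT,(j+1)T]$ give
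$$\mathcal E_j\le C\big(\delta_j+\delta_j^{2/(p+1)}\big).$$

If $p=1$, the sequence $\mathcal E_j$ decreases geometrically.

If $p>1$, put $\alpha=(p-1)/2$. Since $\delta_j\le\mathcal E_0$, we get $\mathcal E_j^{1+\alpha}\le C_1\delta_j$, where $C_1$ depends on a bound for $\mathcal E_0$. As long as $\mathcal E_{j+1}>0$, convexity gives $\mathcal E_{j+1}^{-\alpha}-\mathcal E_j^{-\alpha}\ge\alpha/C_1$. Hence $\mathcal E_j\le(C_1/(\alpha j))^{1/\alpha}$.

Both theorems follow from the monotonicity of the energy and the density of strong solutions. ∎

## 5. Examples

### 5.1. Proof of Corollary 3

In case 1, $\Gamma_+$ is empty and we take $\varphi=-1$. In case 2, we take a positive $\varphi$ with $\nabla\varphi=\mathbf m$.

In case 3, let $\mathbf x'$ be the projection of $\mathbf x$ on $\partial\Omega$, and let $\chi$ be a cut-off of small support equal to $1$ near $0$. Put
$$\psi(\mathbf x)=-z\chi(z)\,A(\mathbf x'-\mathbf x_0)\cdot\nu(\mathbf x'),\qquad\varphi=\frac d2|\mathbf x-\mathbf x_0|^2+\psi+K,$$
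with $K$ so large that $\varphi>0$. Then $\partial_\nu\varphi=\mathbf m\cdot\nu$ on $\partial\Omega$. Also $\|\nabla^2\psi\|_\infty\le C_2\|A\|$, with $C_2$ depending only on $\Omega$ and $\mathbf x_0$. So (C) holds if $\|A\|\le d/(2C_2)$. ∎

### 5.2. A partition for which no multiplier satisfies (O)

Let $\Omega$ be a ball centred at $0$, minus a smaller closed ball of radius $R_1$ which lies inside it and does not contain $0$. Take $\mathbf m=\mathbf x$. Then $\partial\Omega_N$ consists of the outer sphere and the cap of the inner sphere visible from $0$. Corollary 3 applies in every dimension.

Let $\tilde{\mathbf m}$ be any multiplier satisfying (3) for this partition. Let $c$ be a unit speed arc of great circle which crosses the cap through its pole. Then $c''=\nu/R_1$, so
$$(\tilde{\mathbf m}(c)\cdot c')'=\nabla\tilde{\mathbf m}\,c'\cdot c'+\tilde{\mathbf m}\cdot\nu/R_1>0.$$
We have $c'=-\tau$ at the first endpoint and $c'=\tau$ at the second. The values of $\tilde{\mathbf m}\cdot\tau$ at the two endpoints therefore have a positive sum. So (O) fails for every multiplier, and this configuration lies outside the stabilization theorems of [BLM, CLO, CL].
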